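# Which adaptive methods preserve the target of a GAN?

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative adversarial networks (GANs) are justified by the fact that only the data distribution can fool a rich enough discriminator. This fact concerns the expected gradient, which adaptive methods do not follow. We ask for which optimizers it remains true, using the split of Adam into magnitude and direction studied by Jelassi et al. (2022). We prove that it holds for normalized stochastic gradient descent ascent (nSGDA) and for SGDA with the Adam magnitude, at every batch size and with no symmetry assumption on the data. Conversely, in dimension at least three, the only continuous memoryless rules that always preserve it are even rescalings of a linearly preconditioned gradient. Adam itself fails in a strong sense: for atomless data, every generator is in equilibrium with some universal discriminator. Momentum, the usual remedy for the bias of normalized SGD, also creates spurious equilibria. Finally, in an entropy-regularized GAN, nSGDA reaches the data distribution at rate $O(1/t)$ with any fixed batch size.

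## 1 Introduction

The equilibrium of a GAN is the state where the generator matches the data and the discriminator outputs $1/2$ (Goodfellow et al., 2014). If the generator is wrong and the discriminator is expressive, the expected gradient pushes the discriminator away from $1/2$. In practice GANs are trained with Adam (Kingma & Ba, 2014), whose update is a nonlinear function of noisy gradients. Its expectation need not vanish where the expected gradient does.

Jelassi et al. (2022) use grafting (Agarwal et al., 2020) to separate the magnitude of this update from its direction. In their experiments, the Adam magnitude with the SGDA direction works as well as Adam, while the opposite graft diverges. Their theory then studies nSGDA with batch size one and no momentum. In minimization, this is the regime where normalization is known to lead to wrong solutions. This raises the question of the present paper: *under which adaptive methods is the data distribution still the only one that fools the discriminator?*

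We answer it for each ingredient of Adam.

- In Section 2, we define the property through the expected update, and describe a class of *magnitude rules* that contains nSGDA and Ada-nSGDA.
- In Section 3, we prove that magnitude rules preserve the target at every batch size. Up to a fixed preconditioner, no other continuous memoryless rule does. We also construct spurious equilibria for Adam and for normalized momentum.
- In Section 4, we turn the positive result into convergence of the two-player iterates in a regularized model.

The reason behind the positive result is that exchanging the real and fake batches reverses the gradient and leaves its magnitude unchanged. Of the two orders, the likelier one always moves the discriminator toward the log-density ratio. A common positive weight cannot cancel this preference.

### 1.1 Related work

**Adaptive methods in games.** Heusel et al. (2017) and Liu et al. (2019) study the convergence of adaptive methods in GANs. Feng et al. (2026) analyze deterministic Adam in zero-sum games and find that smaller momentum helps local convergence; see also Gidel et al. (2019). Without noise, Adam and gradient descent ascent have the same rest points, so our question does not arise. Jelassi et al. (2022) show in a two-mode model that nSGDA outputs the direction of each mode with non-negligible probability. They do not identify the distribution that it targets.

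**Equilibria of GANs.** For the expected gradient, identification follows from injectivity of the mean embedding (Sriperumbudur et al., 2010). Nagarajan & Kolter (2017) and Mescheder et al. (2018) study the stability of the true equilibrium, and No et al. (2021) exclude spurious stationary points for wide generators. These results concern updates that are linear in the gradient.

**Bias of normalized updates.** The bias of normalization and clipping has been controlled by large batches (Hazan et al., 2015), momentum (Cutkosky & Mehta, 2020), nearly symmetric noise (Chen et al., 2020) or overparametrization (Lobanov & Koloskova, 2026). Adam has a similar bias (Reddi et al., 2018). The closest result is the symmetry theorem of Dereich et al. (2025): on a quadratic problem with two-point data, Adam finds the minimizer for all batch sizes exactly when the data are symmetric. In a GAN the noise is automatically symmetric at the solution, but generally not elsewhere. The issue is therefore whether *other* zeros exist.

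**Two-sample statistics.** At batch size one, the expected nSGDA update is the spatial Wilcoxon–Mann–Whitney functional, studied for location shifts by Chakraborty & Chaudhuri (2015). Conditioning on an unordered pair is the idea of pairwise likelihood (Liang & Qin, 2000). The tanh identity in Lemma B.1 is a standard consequence of fluctuation relations (Merhav & Kafri, 2010; Hasegawa & Van Vu, 2019). To our knowledge, its use for adaptive optimizers and the converse results are new.

### 1.2 Background

**Generative adversarial networks.** Let $P$ be the data distribution and $Q$ the law of the generator's output, both on a compact set $\mathcal X\subset\mathbb R^d$. The discriminator is $D_{\mathcal W}=\sigma(f_{\mathcal W})$, where $\sigma$ is the sigmoid and $\mathcal W$ lies in $\mathbb R^n$ or $\ell^2$. It maximizes
$$\mathbb E_P\log D_{\mathcal W}+\mathbb E_Q\log(1-D_{\mathcal W}).\tag{GAN}$$
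We call $\phi=\nabla_{\mathcal W}f_{\mathcal W}$ its *features*, and assume that $f=f_{\mathcal W}$ and $\phi$ are continuous in $x$. From independent batches $\mathbf X\sim P^{\otimes B}$ and $\mathbf Y\sim Q^{\otimes B}$, it computes
$$g=\frac1B\sum_{b=1}^B\big[\sigma(-f(X_b))\phi(X_b)-\sigma(f(Y_b))\phi(Y_b)\big].\tag{1}$$

**Adaptive methods.** Let $g_0$ be the current gradient and $g_j$ the one from $j$ steps earlier. With coordinate-wise operations, Adam moves along
$$A=\frac{M_1}{\sqrt{M_2+\varepsilon}},\qquad M_1=\sum_{j\ge0}\beta_1^jg_j,\qquad M_2=\sum_{j\ge0}\beta_2^jg_j^2.\tag{2}$$
nSGDA moves along $g/(\|g\|+\varepsilon)$. Ada-nSGDA moves along $\|A\|g/\|g\|$ and AdaDir along $\|g\|A/\|A\|$, both with $\beta_1=0$. Norms are Euclidean and global unless stated otherwise, and $\varepsilon>0$.

## 2 The drift as a tool to compare optimizers in GANs

The *drift* of an optimizer is its expected update when the parameters are frozen, so that the $g_j$ are i.i.d. For Adam, this is the vector field of Dereich & Jentzen (2024). An *equilibrium* is a state where the drifts of both players vanish.

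Call the discriminator *neutral* if $f\equiv0$, that is, $D\equiv1/2$. The generator then receives zero gradient from every sample, and (1) becomes
$$g=\frac1{2B}\sum_{b=1}^B\big(\phi(X_b)-\phi(Y_b)\big).\tag{3}$$
The state is thus an equilibrium exactly when the discriminator's drift vanishes. It is *spurious* if $Q\ne P$.

A *magnitude rule* moves along $m(g)g$, where $m$ is measurable and
$$m(-g)=m(g),\qquad 0<m(g)\le\bar m.$$
The function $m$ may depend on the past. Examples are SGDA, nSGDA, Ada-nSGDA and norm clipping. On a finite sample space, exact normalization $g/\|g\|$ is also an example, because $g$ takes finitely many values at frozen parameters.

## 3 Why does only the magnitude preserve the target?

### 3.1 Setting

No optimizer can detect a difference that the discriminator cannot represent. We remove this obstacle by assumption.

**Assumption 1 (Separating features).** We have $\int\phi\,d\nu\ne0$ for every nonzero finite signed measure $\nu$ on $\mathcal X$ of total mass zero.

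This is exactly the condition under which SGDA has no spurious neutral equilibrium for any $P$. On a finite space, it says that the vectors $\phi(x)$ are affinely independent.

For instance, take the cubic discriminator of Jelassi et al. with two neurons $w,-w$, nonzero output weight and zero bias. It is neutral, and its features include a multiple of $\langle w,x\rangle^2x$. They are separating on any linearly independent set of modes, none of which is orthogonal to $w$.

### 3.2 Main results

We give short statements here and full ones in Appendix A.

**Theorem 3.1 (Informal).** *Under Assumption 1, for every magnitude rule and every batch size, a neutral discriminator is in equilibrium if and only if $Q=P$.*

The proof is in Appendix C. The full statement also covers discriminators that are only assumed constant on the generated samples, as happens when the generator plays a best response. Our second result shows that the class of magnitude rules is essentially maximal.

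**Theorem 3.2 (Informal).** *Fix a batch size and $n\ge3$. A continuous rule $g\mapsto U(g)$ on $\mathbb R^n$, nonzero for $g\ne0$, preserves the target on all finite spaces with separating features if and only if*
$$U(g)=m(g)\,\Gamma g,$$
*with $m$ even and positive and $\Gamma$ a fixed invertible matrix.*

The proof is in Appendix D. For a rule of this form, the direction of $U(sg)$ does not depend on $s>0$. This excludes Adam and AdaDir with $\beta_1=\beta_2=0$. It also excludes layer-wise nSGDA with two or more layers, so the two implementations of nSGDA differ in this respect.

The next two results concern rules with memory.

**Theorem 3.3 (Informal).** *Let $P$ be atomless and let $Q$ be arbitrary, for example a point mass. For every batch size and all standard hyperparameters, there is a neutral discriminator with separating polynomial features for which $Q$ is an equilibrium of Adam.*

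**Theorem 3.4 (Informal).** *For every $\beta_1\in(0,1)$ and every batch size, normalized momentum $M_1/(\|M_1\|+\varepsilon)$ has a spurious equilibrium on five modes with separating features. The generator can underproduce four of the modes by any prescribed factor.*

The proofs are in Appendices E and F. The order of operations matters in Theorem 3.4. Applying momentum *after* normalization only multiplies the drift by $1/(1-\beta_1)$, so Theorem 3.1 still applies.

### Why is rescaling harmless when a change of direction is not?

Take two modes with features $1$ and $0$. Let $p$ and $q$ be the probabilities of the first mode under $P$ and $Q$, and let $B=1$. Exact normalization has drift
$$p(1-q)-q(1-p)=p-q.$$
If the fake sample is replaced by its exact mean $q\in(0,1)$, the drift becomes $2p-1$, which ignores the generator. The noise in the fake batch is what cancels the bias. Appendix B extends this cancellation to all distributions and batch sizes.

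Now let $P$ be uniform on $u_1=(1,0)$ and $u_2=(0,1)$, and let the generator collapse to $(u_1+u_2)/4$. The features $\phi(x)=x$ are separating on these three points. The two possible gradients are proportional to $(3,-1)$ and $(-1,3)$. Their normalizations average to $(1,1)/\sqrt{10}$, so nSGDA detects the collapse. Their coordinate-wise signs cancel, so the sign update does not.

Theorem 3.2 comes from excluding all such cancellations. A degree argument shows that a safe rule must send linearly dependent gradients to linearly dependent updates. It then preserves the lines of projective space, and is therefore linear up to scale.

## 4 Convergence of nSGDA with small batches

We now train both players. We use an entropy-regularized game in the style of Dai et al. (2017), with an exponential family $dQ_\theta\propto e^{\langle\theta,\phi\rangle}dQ_0$:
$$\min_\theta\max_w\ \langle w,\mathbb E_P\phi-\mathbb E_{Q_\theta}\phi\rangle+\mathrm{KL}(Q_\theta\|Q_0).\tag{4}$$

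**Theorem 4.1 (Informal).** *Let $P$ belong to the family. Fix any initialization and any batch size, and train both players on (4) with nSGDA or Ada-nSGDA. For suitable step sizes with a constant ratio, with high probability the generator converges to $P$, at rate $O(1/t)$ in KL divergence.*

The proof is in Appendix G. There is no error floor, although the batch size is fixed, the noise may be skewed and no momentum is used.

## 5 Conclusion

Of the three ingredients of Adam, the adaptive magnitude is the one that always keeps the target of a GAN. The coordinate-wise direction can introduce false targets, and so can momentum inside the normalization. This supports the graft chosen by Jelassi et al., and the common choice $\beta_1=0$.

Our counterexamples are existence results. Their features are constructed for the purpose and can be badly conditioned, and we do not claim that the spurious equilibria attract training or are common in practice. Theorem 3.1 does not exclude local equilibria at which the discriminator varies across generated samples. Theorem 4.1 needs a regularized model and a sufficiently fast generator. Extending Theorem 3.2 to all rules with memory remains open.

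## A Technical statements

### A.1 Setting

Let $U:\mathbb R^n\to\mathbb R^n$. Call $U$ *faithful at batch size $B$* if the following holds on $\mathcal X=\{x_0,\dots,x_n\}$. For all affinely independent $\phi(x_0),\dots,\phi(x_n)\in\mathbb R^n$ and all $P,Q$, the gradient (3) satisfies
$$\mathbb E\,U(g)=0\iff P=Q.$$

For the game (4), assume that $\phi:\mathcal X\to\mathbb R^n$ satisfies $\|\phi\|\le1/2$ and $\mathrm{Cov}_{Q_0}(\phi)\succ0$, and that $P=Q_{\theta^*}$. At step $t$, draw $X_b\sim P$ and $Y_b,Y,Y'\sim Q_{\theta_t}$ independently, and put $h=\phi(Y)-\phi(Y')$. Unbiased gradients for the two players are
$$g_t=\frac1B\sum_b(\phi(X_b)-\phi(Y_b)),\qquad g'_t=\tfrac12hh^\top(\theta_t-w_t).$$
The updates are
$$w_{t+1}=w_t+\eta_tm_t(g_t)g_t,\qquad\theta_{t+1}=\theta_t-\tau\eta_tm'_t(g'_t)g'_t.\tag{5}$$

**Assumption 2.** The magnitude rules $m_t,m_t'\le\bar m$ are determined by the past. For each $G$ there is $\underline m(G)>0$ that bounds them from below whenever all gradients up to the current one have norm at most $G$.

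nSGDA satisfies this with $\underline m=(G+\varepsilon)^{-1}$, and Ada-nSGDA with $\underline m=(G^2/(1-\beta_2)+\varepsilon)^{-1/2}$.

### A.2 Main results

**Theorem A.1 (Magnitude rules preserve the target).** *Fix $B\ge1$, a magnitude rule and any past. Let Assumption 1 hold at $\mathcal W$.*

1. *If the discriminator is neutral, then $\mathbb E[m(g)g]=0$ if and only if $P=Q$. For the Wasserstein loss $\mathbb E_Pf-\mathbb E_Qf$, neutrality is not needed.*
2. *Suppose that $f$ has a trainable output bias and is $Q$-a.s. constant. Then, for the gradient (1), $\mathbb E[m(g)g]=0$ if and only if $P=Q$ and $f=0$ $P$-a.s.*

An average of magnitude rules with a common bound is a magnitude rule. The theorem therefore also holds after averaging over the past.

**Theorem A.2 (Classification).** *Let $n\ge3$ and $B\ge1$, and let $U:\mathbb R^n\to\mathbb R^n$ be continuous and nonzero on $\mathbb R^n\setminus\{0\}$. Then $U$ is faithful at batch size $B$ if and only if $U(g)=m(g)\Gamma g$, with $m$ even and positive and $\Gamma$ invertible.*

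*If $U$ is odd and not of this form, then for $B=1$ it has a spurious equilibrium with separating features in which $Q$ is a point mass outside the support of $P$.*

**Theorem A.3 (Adam).** *Let $B\ge1$ and $\varepsilon>0$, and let $0\le\beta_1<\sqrt{\beta_2}<1$ or $\beta_1=\beta_2=0$. Let $P$ be atomless and $Q$ arbitrary. There is a continuous $\phi:\mathcal X\to\ell^2$ whose coordinates are polynomials spanning all polynomials on $\mathcal X$, such that Adam has zero drift for $f_{\mathcal W}=\langle\mathcal W,\phi\rangle$ at $\mathcal W=0$. In particular, $\phi$ is separating.*

**Theorem A.4 (Momentum).** *Let $B\ge1$, $\varepsilon>0$, $\beta_1\in(0,1)$ and $r>1$. There are separating features $\phi:\{x_0,\dots,x_4\}\to\mathbb R^4$ and distributions with $P(x_i)>rQ(x_i)>0$ for $1\le i\le4$, such that the gradients (3) satisfy*
$$\mathbb E\,\frac{M_1}{\|M_1\|+\varepsilon}=0.$$

**Theorem A.5 (Convergence).** *Under Assumption 2, fix $B$, $(w_0,\theta_0)$ and $\delta\in(0,1)$. There are $c,\tau_0>0$ such that, for every $\tau\ge\tau_0$ and all sufficiently large $t_0$, the iterates (5) with $\eta_t=c/(t+t_0)$ have the following property. On an event $\mathcal E$ of probability at least $1-\delta$, we have $(w_t,\theta_t)\to(\theta^*,\theta^*)$, and*
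$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathrm{KL}(P\|Q_{\theta_t})\big]=O(1/t).$$

## B Critical lemmas

Call $F(\mathbf X,\mathbf Y)$ symmetric if exchanging the batches leaves it unchanged, and antisymmetric if this changes its sign. Let $\hat P,\hat Q$ be the empirical measures of the two batches.

**Lemma B.1.** *Suppose that $P$ and $Q$ have the same null sets. Put $\ell=\log(dP/dQ)$ and $S=\sum_b(\ell(X_b)-\ell(Y_b))$. Every integrable antisymmetric $F$ satisfies*
$$\mathbb EF=\mathbb E[F\tanh(S/2)].$$

*Proof.* The law of $(\mathbf Y,\mathbf X)$ has density $e^{-S}$ with respect to that of $(\mathbf X,\mathbf Y)$. Exchanging the batches gives
$$\mathbb E[F\sigma(-S)]=\mathbb E[-F\sigma(S)e^{-S}]=-\mathbb E[F\sigma(-S)].$$
This expectation is therefore zero. It remains to use $\tanh(S/2)=1-2\sigma(-S)$. ∎

**Lemma B.2.** *Let $P,Q$ be arbitrary, and let $\omega(\mathbf X,\mathbf Y)$ be symmetric with $0<\omega\le\bar m$. Then $\mathbb E[\omega\hat P]=\mathbb E[\omega\hat Q]$ if and only if $P=Q$.*

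*Proof.* If $P=Q$, exchange the batches. Conversely, let $\rho$ be the common measure. Since $\omega>0$, it has the same null sets as $P$ and as $Q$, so $\ell$ is defined.

Let $p,q$ be the densities with respect to $P+Q$. The density of $\rho$ is at most $\bar m\min(p,q)$, and $|\log(p/q)|\min(p,q)\le|p-q|$. Thus $\ell\in L^1(\rho)$. It follows that $\omega S$ is integrable, with mean $B(\int\ell\,d\rho-\int\ell\,d\rho)=0$.

Lemma B.1 gives $\mathbb E[\omega S\tanh(S/2)]=0$, so $S=0$ almost surely. A sum of independent variables is constant only if each of them is. Hence $dP/dQ$ is constant and $P=Q$. ∎

## C Proof for magnitude rules

*Proof of Theorem A.1.* Put $\omega=m(g)$, $\rho_P=\mathbb E[\omega\hat P]$ and $\rho_Q=\mathbb E[\omega\hat Q]$. Both measures have mass $\mathbb E\omega>0$.

In part 1, $g$ is antisymmetric, so $\omega$ is symmetric. The drift is a positive multiple of $\int\phi\,d(\rho_P-\rho_Q)$. By Assumption 1, it vanishes exactly when $\rho_P=\rho_Q$. Lemma B.2 concludes.

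In part 2, the drift is $\int\phi\,d\nu$ with $\nu=\sigma(-f)\rho_P-\sigma(f)\rho_Q$. Suppose that it vanishes. The bias coordinate shows that $\nu$ has mass zero, so $\nu=0$ by Assumption 1. Then $P$ and $Q$ have the same null sets, and $f$ equals one constant $c$ almost surely under both. Taking masses gives $\sigma(-c)=\sigma(c)$, so $c=0$. Now $g$ is almost surely given by (3), and the argument of part 1 yields $P=Q$. The converse follows by exchanging the batches. ∎

## D Proof of the classification

We use three classical facts (Deimling, 1985, for the first two; Artin, 1957, for the third).

- The Brouwer degree is invariant under homotopies with no boundary zero. At a nondegenerate zero, the local degree is the sign of the Jacobian determinant. A nonzero degree forces a zero.
- *Borsuk–Ulam theorem:* every continuous odd map $S^{k-1}\to\mathbb R^{k-1}$ has a zero.
- *Fundamental theorem of projective geometry:* for $n\ge3$, a bijection of $\mathbb{RP}^{n-1}$ that maps lines onto lines is induced by an invertible matrix.

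*Proof of Theorem A.2.* If $U(g)=m(g)\Gamma g$, the drift is $\Gamma\,\mathbb E[m(g)g]$. Since $g$ takes finitely many values, Theorem A.1 shows that $U$ is faithful.

Conversely, let $U$ be faithful. For a matrix $H$ with columns $h_1,\dots,h_n$, write $U(H)$ for the matrix with columns $U(h_i)$. For invertible $H$, take $\phi(x_0)=0$ and $\phi(x_i)=2Bh_i$. Let $\Delta_H(p,q)$ be the drift when $P(x_i)=p_i$ and $Q(x_i)=q_i$ for $1\le i\le n$.

This is a polynomial in $(p,q)$. Its coefficients are fixed linear combinations of the values $U(Hz)$ with $z\in\mathbb Z^n$, so they are continuous in $H\in GL_n$.

**Step 1: $U$ is odd.** The polynomial $t\mapsto\Delta_H(te_1,te_1)$ vanishes. Its constant term gives $U(0)=0$. Its linear term then gives $B(U(h_1)+U(-h_1))=0$, and $h_1\ne0$ is arbitrary.

**Step 2: $\det U(H)$ does not take both signs on $GL_n^+=\{\det H>0\}$.** Let $\Sigma=\{p:p_i>0,\ \sum_ip_i<1\}$. For $p\in\Sigma$, the only zero of $\Delta_H(p,\cdot)$ in $\Sigma$ is $p$. By homotopy invariance, its local degree is locally constant in $(H,p)$. It is therefore constant on the connected set $GL_n^+\times\Sigma$.

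As $p\to0$, the Jacobian $\partial_q\Delta_H(p,p)$ tends to $-B\,U(H)$. Whenever $\det U(H)\ne0$, the constant degree thus equals $(-1)^n\operatorname{sign}\det U(H)$.

**Step 3: $U$ preserves subspaces.** Suppose that $H$ is singular and $U(H)$ is not. No column of $H$ is zero, so $\det U(\cdot)$ has constant sign near $H$. There are nearby matrices $H^+$ and $H^-$ with positive and negative determinant. Negating a column of $H^-$ puts it in $GL_n^+$ and reverses the sign of $\det U(H^-)$, contradicting Step 2. Hence $U$ sends dependent $n$-tuples to dependent $n$-tuples.

By Borsuk–Ulam, the range of $U$ spans $\mathbb R^n$. Let $E$ be a subspace of dimension $k\ge1$, and let $E'=\operatorname{span}U(E)$. If $\dim E'>k$, extend $k+1$ independent vectors of $U(E)$ to a basis made of values of $U$. Their preimages are dependent, which is impossible. So $\dim E'\le k$, and Borsuk–Ulam gives equality.

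For any one-dimensional subspace $\lambda\subset E'$, Borsuk–Ulam applied to the induced map into $E'/\lambda$ gives a unit vector $g\in E$ with $U(g)\in\lambda$. Taking $k=1,2,n$, we see that $\bar U[g]=[U(g)]$ is a well-defined continuous surjection of $\mathbb{RP}^{n-1}$ that maps every line onto a line.

**Step 4: $\bar U$ is injective.** We first prove a claim. Let $L,N$ be lines through $b$ with $\bar UL\ne\bar UN$, and suppose that $\bar Ua=\bar Ub$ for some $a\in L\setminus\{b\}$. Then $\bar U$ is constant on a neighborhood of $b$ in $N$.

Indeed, choose $c\in L$ with $\bar Uc\notin\bar UN$. For $x\in N$ near $b$, the line $ax$ contains a point near $c$, so $\bar U(ax)\ne\bar UN$. These distinct lines both contain $\bar Ux$ and $\bar Ua$. Hence $\bar Ux=\bar Ua$, which proves the claim.

Now suppose that a fiber of $\bar U$ meets a line $L$ in a set $I$ with at least two points, and let $b\in I$. Since $\bar U$ is onto and $n\ge3$, some line $N$ through $b$ has $\bar UN\ne\bar UL$. The claim gives a second point of the fiber on $N$. Applying it again with $L$ and $N$ exchanged shows that $I$ is a neighborhood of $b$ in $L$. Thus $I$ is open and closed, so $I=L$. This contradicts Step 3.

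**Conclusion.** The map $\bar U$ is induced by an invertible matrix $\Gamma$. So $U(g)=m(g)\Gamma g$, with $m$ continuous and nonzero on the connected set $\mathbb R^n\setminus\{0\}$. Replacing $\Gamma$ by $-\Gamma$ if necessary makes $m$ positive, and Step 1 makes it even.

For the last assertion, note that Steps 3 and 4 use only the conclusions of Steps 1 and 2. If $U$ is odd and not of the stated form, $\det U(H)$ must therefore take both signs on $GL_n^+$. It then vanishes at some invertible $H$, say $\sum_ic_iU(h_i)=0$ with $\sum_i|c_i|=1$. Negate the columns with $c_i<0$, and take $P(x_i)=|c_i|$ and $Q=\delta_{x_0}$. For $B=1$ the drift is zero. ∎

## E Proof for Adam

Adam treats coordinates separately. For a bounded Borel function $\varphi:\mathcal X\to\mathbb R$, let $\Psi(\varphi)$ be the expectation of (2) when the $g_j$ are i.i.d. copies of (3) with the single feature $\varphi$.

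By Cauchy–Schwarz, $|A|\le(1-\beta_1^2/\beta_2)^{-1/2}$, where the bound is read as $1$ if $\beta_1=0$. The functional $\Psi$ has three further properties.

- It is odd.
- It is continuous under bounded $(P+Q)$-a.e. convergence, by dominated convergence.
- The function $s\mapsto\Psi(s\varphi)=\mathbb E[M_1/\sqrt{M_2+\varepsilon/s^2}]$ is real analytic for $s>0$, because $z\mapsto\mathbb E[M_1/\sqrt{M_2+z}]$ is holomorphic for $\operatorname{Re}z>0$.

The next lemma uses the fact that Adam discounts rare large gradients, as in Reddi et al. (2018).

**Lemma E.1.** *If $\Psi$ vanishes on a closed hyperplane of $C(\mathcal X)$, then it vanishes on $C(\mathcal X)$.*

*Proof.* The hyperplane is the kernel of a signed measure $\mu\ne0$. First, $\Psi(\varphi)=0$ for every bounded Borel $\varphi$ with $\mu(\varphi)=0$. To see this, take uniformly bounded continuous $\varphi_k$ converging to $\varphi$ almost everywhere for $P+Q+|\mu|$. Then subtract $\mu(\varphi_k)\varphi_*$, where $\varphi_*$ is continuous with $\mu(\varphi_*)=1$, and pass to the limit.

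Let $F$ be the countable set of atoms of $Q$, so that $P(F)=0$. Suppose that $|\mu|(F^c)=0$. Then $F$ is nonempty, and $\varphi=\mathbf 1_{F^c}$ has $\mu(\varphi)=0$. Its gradients are nonnegative, and positive with positive probability. So $\Psi(\varphi)>0$, a contradiction.

Hence $c=|\mu|(F^c)>0$. Since $P+Q$ is atomless on $F^c$, we can split $F^c$ into $k$ Borel sets of $(P+Q)$-measure at most $2/k$. One of them has $|\mu|$-measure at least $c/k$, so it contains a set $N_k$ with $|\mu(N_k)|\ge c/(2k)$. For any continuous $\varphi$, put
$$\varphi_k=\varphi-\frac{\mu(\varphi)}{\mu(N_k)}\mathbf 1_{N_k}.$$
Then $\Psi(\varphi_k)=0$ and $\|\varphi_k\|_\infty=O(k)$.

With probability $1-O(k^{-1/2})$, no sample in the batches $j\le\sqrt k$ falls in $N_k$. On this event, replacing $\varphi$ by $\varphi_k$ changes $M_1$ and $M_2$ by $O(k^2\max(\beta_1,\beta_2)^{\sqrt k})=o(1)$. Since $A$ is uniformly bounded, $\Psi(\varphi)=\lim_k\Psi(\varphi_k)=0$. ∎

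*Proof of Theorem A.3.* Let $\mathcal P_k\subset C(\mathcal X)$ be the polynomials of degree at most $k$. As $\delta\downarrow0$, the finite-dimensional spaces
$$\operatorname{span}\{\varphi\in\mathcal P_k:\ \|\varphi\|_\infty<\delta,\ \Psi(\varphi)=0\}$$
decrease, so they are eventually equal to some $E_k$. We have $E_k\subset E_{k+1}$. We show that $E_k=\mathcal P_k$ for all large $k$.

Suppose that $E_k\ne\mathcal P_k$, and take a hyperplane $E\supset E_k$ of $\mathcal P_k$. It cuts a small ball around $0$ into two open halves on which $\Psi$ has no zero. By oddness, $\Psi$ has opposite signs on them, so it vanishes on the part of $E$ inside the ball. Thus $E_k=E$, and by analyticity $\Psi$ vanishes on all of $E_k$.

If this happens for infinitely many $k$, the union of those $E_k$ is a subspace of the polynomials. It meets every two-dimensional subspace nontrivially, so its codimension is at most one. By Stone–Weierstrass, its closure contains a closed hyperplane of $C(\mathcal X)$, and $\Psi$ vanishes there. Lemma E.1 gives $\Psi\equiv0$, which contradicts $E_k\ne\mathcal P_k$.

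For each large $k$, we can therefore choose a basis of $\mathcal P_k$ made of zeros of $\Psi$, whose squared sup norms sum to at most $2^{-k}$. Concatenating these bases gives a continuous map $\phi:\mathcal X\to\ell^2$ with zero drift in every coordinate. It is separating because polynomials are dense. ∎

## F Proof for normalized momentum

Write $\beta=\beta_1$. We construct features that nearly cancel on one particular sequence of six rare samples. Normalization amplifies that sequence, and momentum gives one mode a net weight whose sign is opposite to its net count.

### F.1 Sums of powers

A *term* is a vector $\pm\beta^je_i$ with $j\in\mathbb Z$, or a number $\pm\beta^j$ in dimension one.

**Lemma F.1.** *If a sequence of sums of at most $k$ terms converges to $\xi$, then, along a subsequence, each sum has a subsum equal to $\xi$.*

*Proof.* Pass to a subsequence on which the number of terms, their signs and their indices $i$ are fixed. We may also assume that each exponent, and each difference of exponents, is constant or tends to $\pm\infty$.

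Group the terms whose exponents differ by constants. Each group is a power of $\beta$ times a fixed vector. The groups with exponents tending to $-\infty$ must sum to zero, since otherwise the dominant nonzero one would make the sequence unbounded. Those with exponents tending to $+\infty$ tend to zero. The remaining terms are constant and sum to $\xi$. ∎

By the lemma, for a large integer $L'$, every representation of $1+\beta^{L'}$ by at most two terms has a subsum equal to $1$. It must then consist of $1$ and $\beta^{L'}$. Fix such an $L'\ge1$.

Likewise, for a large integer $L>3$, every representation of
$$v_4=1-\beta^L-\beta^{L+L'}>0$$
by at most three terms has a subsum equal to $1$. The other terms, at most two, sum to $-\beta^L(1+\beta^{L'})$. So the displayed representation is the only one.

Put $v=(\beta,\beta^2,\beta^3,v_4)$, and let $\Pi$ be the orthogonal projection onto $v^\perp$. Call a sum *resonant* if it is the displayed six-term representation of $v$ multiplied by some $\pm\beta^j$.

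**Lemma F.2.** *There is $\gamma>0$ such that every non-resonant sum $\xi$ of at most six terms satisfies $\|\Pi\xi\|\ge\gamma\|\xi\|$.*

*Proof.* Suppose first that a sum of at most six terms equals $cv$ with $c\ne0$. Every coordinate needs a term, so one of the first three uses exactly one. Thus $c=\pm\beta^j$. The fourth coordinate uses at most three terms, hence exactly the three above. The sum is therefore resonant.

If the lemma fails, there are nonzero non-resonant sums with $\|\Pi\xi\|/\|\xi\|\to0$. Rescale them by powers of $\beta$ so that $\beta<\|\xi\|\le1$. A subsequence converges to some $cv\ne0$. By Lemma F.1, one of these sums has a subsum equal to $cv$. This subsum is resonant and uses all six terms, a contradiction. ∎

### F.2 Proof of the final theorem

*Proof of Theorem A.4.* Put $e_0=0$ and $\phi(x_i)=2B\varepsilon He_i$, for a $4\times4$ matrix $H$. Then $M_1=\varepsilon H\xi$, where a real sample $x_i$ at lag $j$ contributes $\beta^je_i$ to $\xi$, and a fake one contributes $-\beta^je_i$. The drift is $H\nu$, with
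$$\nu=\mathbb E\,\frac{\xi}{\|H\xi\|+1}.$$
The vector $\xi$ is bounded, and $\nu$ is continuous in $(H,P,Q)$. We need $\nu=0$ with $H$ invertible.

We start with a singular $H$. For $1\le i\le4$, let $P(x_i)=t\pi_i$ and $Q(x_i)=t\kappa_i$. Set
$$H=K\Pi,\qquad K=t^{-7},\qquad N=\lceil3\log K/\log(1/\beta)\rceil.$$
All estimates are for $t\to0$, uniformly over $(\pi,\kappa)$ in compact subsets of $(0,\infty)^8$.

The integrand is $O(K)$-Lipschitz in $\xi$, so dropping the lags $j\ge N$ changes $\nu$ by $O(K^{-2})$. After this truncation, $\xi$ has one term for each sample different from $x_0$. It has at least $k$ terms with probability $O((tN)^k)$.

**Component orthogonal to $v$.** The integrand of $K\Pi\nu$ has norm at most one. Separating the outcomes with exactly one term gives
$$K\Pi\nu=Bt\sum_{i=1}^4(\pi_i-\kappa_i)\sum_{j<N}\frac{K\beta^j\Pi e_i}{K\beta^j\|\Pi e_i\|+1}+O(t^2N^2).$$
The inner sum equals $(N/3+O(1))\,\Pi e_i/\|\Pi e_i\|$. Hence
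$$\frac{3K}{BtN}\,\Pi\nu\ \longrightarrow\ \Lambda_1=\sum_{i=1}^4(\pi_i-\kappa_i)\frac{\Pi e_i}{\|\Pi e_i\|}.\tag{6}$$

**Component along $v$.** By Lemma F.2, non-resonant sums of at most six terms contribute $O(1/K)=O(t^7)$ to $\langle v,\nu\rangle$. Sums of seven or more terms contribute $O((tN)^7)=o(t^6)$.

The terms of a resonant sum occur at six distinct lags. For $0\le j<N-L-L'$, the resonant sum $\beta^jv$ therefore has probability
$$(Bt)^6\pi_1\pi_2\pi_3\pi_4\kappa_4^2\,(1+O(tN)).$$
For $-\beta^jv$, exchange $\pi$ and $\kappa$. The denominator of the integrand equals one in both cases. Summing over $j$ gives
$$\frac{1-\beta}{(Bt)^6\|v\|^2}\langle v,\nu\rangle\ \longrightarrow\ \Lambda_2=\pi_4\kappa_4\,(\pi_1\pi_2\pi_3\kappa_4-\kappa_1\kappa_2\kappa_3\pi_4).\tag{7}$$

**A zero of the limit.** Let $a_i=v_i\|\Pi e_i\|>0$ and $s=2r$. Fix $\kappa_i=a_i/(s-1)$ for $i\le3$, and put $\pi=\kappa+a+(y_1,y_2,y_3,0)$. The unknowns are $(y,\kappa_4)\in\mathbb R^4$.

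Since $\Pi v=0$, we have $\Lambda_1=\sum_{i\le3}y_i\Pi e_i/\|\Pi e_i\|$. This is a linear isomorphism onto $v^\perp$, because $v_4\ne0$. At $y=0$,
$$\Lambda_2=\pi_4\kappa_1\kappa_2\kappa_3\kappa_4\big((s^3-1)\kappa_4-a_4\big).$$
So $(\Lambda_1,\Lambda_2)$ has a nondegenerate zero at $y=0$, $\kappa_4=a_4/(s^3-1)$. The ratios $\pi_i/\kappa_i$ there are $s,s,s,s^3$.

Take a small closed ball around this zero, containing no other zero, on which $\pi_i>r\kappa_i>0$. The convergence in (6) and (7) is uniform on it. For a small fixed $t$, the rescaled $\nu$ thus has no boundary zero and has nonzero degree. This remains true when $H$ is replaced by the invertible matrix $K\Pi+\zeta I$, with $\zeta>0$ small enough. Hence $\nu$ vanishes in the ball for features that are separating. ∎

## G Proof of convergence

*Proof of Theorem A.5.* Define
$$e_t=\theta_t-w_t,\qquad\Phi_t=\|w_t-\theta^*\|^2+\|e_t\|^2,\qquad R=(\Phi_0+1)/\delta,$$
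and let $T$ be the first time that $\Phi_t>R$. For $t<T$, all gradients have norm at most $\sqrt R$, and $\|\theta_t-\theta^*\|\le\sqrt{2R}$.

Put $\underline m=\underline m(\sqrt R)$. Let $\lambda>0$ bound the eigenvalues of $\mathrm{Cov}_{Q_\theta}(\phi)$ from below on the ball $\|\theta-\theta^*\|\le\sqrt{2R}$.

**One step.** Condition on the past at a time $t<T$, and drop the index. Let $\Delta=\mathbb E[m(g)g]$ and
$$J=\mathrm{KL}(P\|Q_\theta)+\mathrm{KL}(Q_\theta\|P)=\langle\theta^*-\theta,\ \mathbb E_P\phi-\mathbb E_{Q_\theta}\phi\rangle.$$
Integrating the covariance along the segment from $\theta$ to $\theta^*$ gives
$$\lambda\|\theta-\theta^*\|^2\le J\le\tfrac14\|\theta-\theta^*\|^2.$$

In Lemma B.1 we have $S=B\langle\theta^*-\theta,g\rangle$, so $\mathbb E[S\tanh(S/2)]=\mathbb ES=BJ$. Apply the lemma to $m(g)g$, and use $\|g\|\le1$ and $\tanh^2u\le u\tanh u$. This gives
$$\langle\theta^*-\theta,\Delta\rangle\ge\underline mJ,\qquad\|\Delta\|^2\le\bar m^2\,\mathbb E\tanh^2(S/2)\le\bar m^2BJ/2.\tag{8}$$
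For the generator, $\langle e,g'\rangle=\frac12\langle h,e\rangle^2\ge0$ for every sample. Hence $\mathbb E\langle e,m'(g')g'\rangle\ge\underline m\lambda\|e\|^2$.

Expanding the squares and writing $w-\theta^*=\theta-\theta^*-e$, we obtain
$$\mathbb E\Phi_{t+1}\le\Phi_t+2\eta_t\big(-\underline mJ+2\|e\|\|\Delta\|-\tau\underline m\lambda\|e\|^2\big)+C\eta_t^2,$$
where $C=\bar m^2(1+(1+\tau\sqrt R)^2)$. By (8),
$$2\|e\|\|\Delta\|\le\tfrac12\underline mJ+\frac{\bar m^2B}{\underline m}\|e\|^2.$$
Take $\tau_0=1+\bar m^2B/(\underline m^2\lambda)$. For $\tau\ge\tau_0$, the bracket is at most
$$-\underline m\lambda\big(\tfrac12\|\theta-\theta^*\|^2+\|e\|^2\big)\le-\tfrac14\underline m\lambda\Phi_t,$$
because $\Phi_t\le2\|\theta-\theta^*\|^2+3\|e\|^2$. With $c=4/(\underline m\lambda)$, we get
$$\mathbb E[\Phi_{t+1}\mid\text{past}]\le\Big(1-\frac2{t+t_0}\Big)\Phi_t+C\eta_t^2\qquad\text{on }\{t<T\}.\tag{9}$$

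**All steps.** Choose $t_0\ge2$ with $C\sum_t\eta_t^2\le1$. By (9), $\Phi_{t\wedge T}+C\sum_{s\ge t\wedge T}\eta_s^2$ is a nonnegative supermartingale. The maximal inequality gives $\Pr(T<\infty)\le(\Phi_0+1)/R=\delta$. Induction in (9) gives
$$\mathbb E[\Phi_t\mathbf 1_{t<T}]\le\frac{\max(t_0\Phi_0,\,Cc^2)}{t+t_0}.$$

On $\mathcal E=\{T=\infty\}$, the sequence $\Phi_t$ converges almost surely by the supermartingale convergence theorem. Its limit is zero by Fatou's lemma. Finally, $\mathrm{KL}(P\|Q_{\theta_t})\le J\le\Phi_t/2$, which gives the rate. ∎
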